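# A SHORT CONVERGENCE PROOF FOR TWO SIMULATED ANNEALING ALGORITHMS WITH NOISY OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We give one short proof of both almost sure convergence theorems that Prudius and Andradóttir stated for simulated annealing with a noisy objective function. As in their work, the feasible region is finite, the candidate distributions have an irreducible limit, the temperature decreases slowly enough, and the objective function is estimated by independent batch means or by strongly consistent running averages. The proof uses only a Borel–Cantelli estimate and the strong law of large numbers. It also weakens their cooling condition and removes their finite precision assumption.

### 1 INTRODUCTION

We study the problem

$$\max_{\theta\in\Theta} f(\theta)=\mathbb E[h_\theta(X_\theta)], \tag{1}$$

in which $\Theta$ is finite and the real number $f(\theta)$ can be learned only by simulating the random element $X_\theta$ and evaluating the function $h_\theta$. The set of maximizers is denoted by $\Theta^*$. We assume that $f$ is not constant, since otherwise every solution is optimal and there is nothing to prove.

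Simulated annealing (SA) has been adapted to this problem in several ways. Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) make the estimates more precise as the search proceeds. Fox and Heine (1995) average past observations and assume that every solution is sampled infinitely often, while Shah (2020) adds an exploration term to ensure this. Prudius and Andradóttir (2005a) proposed two SA algorithms that need neither growing sample sizes nor added exploration. Their Theorems 1 and 2 assert that the solution with the best sample mean converges almost surely to $\Theta^*$. The proofs are deferred to Prudius and Andradóttir (2005b), and the work is continued in Prudius (2007) and Prudius and Andradóttir (2012).

In this paper we prove both theorems by the same argument. Two of its ingredients are known. The reduction to showing that every solution is sampled infinitely often goes back to Andradóttir (1999). Bounding the probability of following a short path, and summing over blocks of iterations, is classical for noise-free SA; see Mitra, Romeo, and Sangiovanni-Vincentelli (1986) and Anily and Federgruen (1987).

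The route outlined by Prudius and Andradóttir (2005a) shows that the *current* solution visits every point infinitely often. It involves paths constrained to pass outside the set of local minima, a noise-dependent depth for the first algorithm, and finite precision for the second. Three observations make all of this unnecessary.

1. A target only has to be *proposed* at *some* time in a block. We therefore need no multistep transition probabilities and no paths of a common length, and the last move need not be accepted.
2. A random variable is at most its mean with positive probability. This disposes of the noise in the first algorithm.
3. After finitely many iterations, any search on a finite set samples only points that it samples infinitely often. This disposes of the noise in the second algorithm before we know which points those are.

The third observation is in the spirit of Fox and Heine (1995), who also discard a random initial part of the search. We have not had access to the texts of Prudius and Andradóttir (2005b, 2012) or Prudius (2007). Our comparison therefore rests on the outline just described, and we do not claim priority for the weakened hypotheses. No result from those works is used below.

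Section 2 states the first algorithm and proves its convergence. Section 3 obtains the second theorem by deleting one requirement from that proof. Section 4 shows that the cooling condition of Section 2 is sharp, and Section 5 concludes.

### 2 SIMULATED ANNEALING WITHOUT AVERAGING

Both algorithms use deterministic stochastic matrices $Q_n$ on $\Theta$ and deterministic temperatures $T_n>0$. We number the assumptions as Prudius and Andradóttir (2005a) do.

**Assumption 1** *The set $\Theta$ is finite.*

**Assumption 2** *The matrices $Q_n$ converge to an irreducible stochastic matrix $Q$.*

**Assumption 3** *The sequence $\{T_n\}$ is nonincreasing and tends to zero.*

A solution is *sampled* in iteration $n$ if it is the current solution $\theta_n$ or the candidate $\theta_n'$. We write $C_n(\theta)$ and $\Sigma_n(\theta)$ for the number and the sum of the observations made at $\theta$ before iteration $n$, and $[x]^+=\max\{x,0\}$.

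#### Algorithm 1

**Parameters:** $\{Q_n\}$, $\{T_n\}$, and a positive integer $K$.

**Step 0:** Pick $\theta_0\in\Theta$. Set $n=0$, $\theta_0^*=\theta_0$, and $\Sigma_0=C_0=0$.

**Step 1:** Given the past, draw $\theta_n'$ from $Q_n(\theta_n,\cdot)$.

**Step 2:** At each $\theta\in\{\theta_n,\theta_n'\}$, make $K$ fresh independent observations of $h_\theta(X_\theta)$, and let $\hat f_n(\theta)$ be their mean. Update the sums and counts to $\Sigma_{n+1}$ and $C_{n+1}$.

**Step 3:** Draw a fresh independent $U_n$, uniform on $[0,1]$. Put $\theta_{n+1}=\theta_n'$ if

$$U_n\le \exp\left(-[\hat f_n(\theta_n)-\hat f_n(\theta_n')]^+/T_n\right),$$

and $\theta_{n+1}=\theta_n$ otherwise.

**Step 4:** Increase $n$ by one. Let $\theta_n^*$ be a maximizer of $\Sigma_n(\theta)/C_n(\theta)$, where $0/0=-\infty$, and return to Step 1.

Let $N(\theta)=\{\theta':Q(\theta,\theta')>0\}$, and consider the directed graph with an edge from $\theta$ to each point of $N(\theta)$. Let $D\ge1$ be its diameter, and put

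$$\ell=\max_{\theta\in\Theta}\ \max_{\theta'\in N(\theta)}[f(\theta)-f(\theta')]^+ .$$

We have $\ell>0$, because some path leads from a maximizer to a nonmaximizer.

The cooling condition of Prudius and Andradóttir (2005a) is

$$\sum_{n=0}^\infty \exp\left(-\frac{rL}{T_n}\right)=\infty. \tag{2}$$

Here $r$ is defined like $D$, except that the paths must contain a point that is not a local minimum of $f$. Thus $r\ge D$. For Algorithm 1, $L$ is the maximum over edges $(\theta,\theta')$ of $\mathbb E\big([\hat f(\theta)-\hat f(\theta')]^+\big)$, where the $\hat f$ are independent means of $K$ observations. Since $\mathbb E([Y]^+)\ge[\mathbb EY]^+$, we have $L\ge\ell$. We work instead with the condition

$$\sum_{n=0}^\infty \exp\left(-\frac{(D-1)\lambda}{T_n}\right)=\infty. \tag{3}$$

**Theorem 1** *Let Assumptions 1 through 3 hold, and let (3) hold for some $\lambda\ge\ell$. Then, with probability one, Algorithm 1 samples every solution infinitely often and $\theta_n^*\in\Theta^*$ for all large $n$. In particular, this is true under (2), which implies (3) with $\lambda=\ell$.*

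**Proof.** Fix a target $z\in\Theta$. For each $x\ne z$, choose $g(x)\in N(x)$ one step closer to $z$, and choose any $g(z)\in N(z)$. Let $A_n=\{\theta_n'=g(\theta_n)\}$, and let $E_n$ be the event that

$$\text{(a) } \theta_n'=g(\theta_n),\qquad \text{(b) } \hat f_n(\theta_n)-\hat f_n(\theta_n')\le\lambda,\qquad \text{(c) } U_n\le e^{-\lambda/T_n}.$$

On $E_n$, Step 3 gives $\theta_{n+1}=g(\theta_n)$. It follows that on

$$B_n=E_n\cap\dots\cap E_{n+D-2}\cap A_{n+D-1}$$

(read as $A_n$ if $D=1$), the target is sampled in one of the iterations $n,\dots,n+D-1$. Indeed, if none of their current solutions is $z$, then the $D-1$ moves bring the search to distance one from $z$, and the last candidate is $z$.

Let $\mathcal F_n$ be the history before iteration $n$. Given $\mathcal F_n$ and $(\theta_n,\theta_n')=(x,g(x))$, the difference in (b) has a law that depends only on $x$. Its mean is $f(x)-f(g(x))\le\lambda$, so (b) has a positive conditional probability that depends only on $x$. Moreover, $Q_n(x,g(x))\to Q(x,g(x))>0$. Since $\Theta$ is finite, there are constants $\delta>0$ and $n_0$ such that

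$$\mathbb P(A_n\mid\mathcal F_n)\ge\delta,\qquad \mathbb P(E_n\mid\mathcal F_n)\ge\delta e^{-\lambda/T_n}\qquad (n\ge n_0). \tag{4}$$

Conditioning successively and using that $\{T_n\}$ is nonincreasing, we obtain for $kD\ge n_0$

$$\mathbb P(B_{kD}\mid\mathcal F_{kD})\ge p_k:=\delta^D\exp\left(-\frac{(D-1)\lambda}{T_{(k+1)D}}\right).$$

The terms of (3) are nonincreasing, so keeping only every $D$th term preserves divergence, and $\sum_kp_k=\infty$. Because $B_{kD}\in\mathcal F_{(k+1)D}$, for every $m\ge n_0$ we have

$$\mathbb P(\text{no } B_{kD} \text{ with } k\ge m \text{ occurs})\le\prod_{k\ge m}(1-p_k)=0. \tag{5}$$

Hence, almost surely, infinitely many $B_{kD}$ occur and $z$ is sampled infinitely often.

The observations at $z$ may be regarded as read in order from an independent, identically distributed sequence drawn in advance. The strong law of large numbers therefore gives $\Sigma_n(z)/C_n(z)\to f(z)$ almost surely. This holds for each of the finitely many $z$, so every maximizer of $\Sigma_n/C_n$ eventually lies in $\Theta^*$. ∎

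Prudius and Andradóttir (2005a) also report that, under (2), the current solution of Algorithm 1 visits every point infinitely often. To recover this, take $\lambda=\ell$ and replace the last event $A_{n+D-1}$ in $B_n$ by $E_{n+D-1}$. Then $z\in\{\theta_n,\dots,\theta_{n+D}\}$ on $B_n$. The factor $D-1$ in $p_k$ becomes $D$, and the series still diverges because $D\ell\le rL$.

### 3 SIMULATED ANNEALING WITH AVERAGING

The second algorithm bases its moves on all the observations made so far. These observations may be dependent and biased, and the sample sizes $K_n(\theta)$ may depend on the history of the search.

#### Algorithm 2

**Parameters:** $\{Q_n\}$, $\{T_n\}$, $\{K_n\}$.

**Steps 0, 1, 3, and 4:** As in Algorithm 1.

**Step 2:** At each $\theta\in\{\theta_n,\theta_n'\}$, make $K_n(\theta)$ further observations. Update the sums and counts, and let $\hat f_n(\theta)=\Sigma_{n+1}(\theta)/C_{n+1}(\theta)$.

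Prudius and Andradóttir (2005a) impose three more assumptions.

**Assumption 4** *If $C_n(\theta)=0$, then $K_n(\theta)>0$. If $\theta$ is sampled infinitely often, then $C_n(\theta)\to\infty$.*

**Assumption 5** *The estimates $\hat f_n(\theta)$ have only finitely many possible values.*

**Assumption 6** *The estimates are strongly consistent: with probability one, $\Sigma_n(\theta)/C_n(\theta)\to f(\theta)$ for each $\theta$ that is sampled infinitely often.*

Their Theorem 2 asserts almost sure convergence to $\Theta^*$ under Assumptions 1 through 6 and condition (2) with $L=\ell$. We do not need Assumption 5.

**Theorem 2** *Let Assumptions 1 through 4 and 6 hold, and let (3) hold for some $\lambda>\ell$. Then, with probability one, Algorithm 2 samples every solution infinitely often and $\theta_n^*\in\Theta^*$ for all large $n$. In particular, this is true under (2) with $L=\ell$.*

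**Proof.** For the last sentence, take $\lambda=(1+1/D)\ell>\ell$. Then $(D-1)\lambda\le D\ell\le r\ell$, so (2) implies (3).

Fix $z$, and define $g$, $A_n$, $E_n$, and $B_n$ as before, but delete (b) from $E_n$. The bounds (4) now follow directly from Steps 1 and 3. Hence (5) holds, and almost surely infinitely many $B_{kD}$ occur.

Fix a sample path with this property on which the limits in Assumption 6 hold. Since $\Theta$ is finite, from some iteration onward both $\theta_n$ and $\theta_n'$ are solutions that this path samples infinitely often. Consequently, for all large $n$, the estimates $\hat f_n(\theta_n)$ and $\hat f_n(\theta_n')$ are within $(\lambda-\ell)/2$ of the true values. For such $n$, (a) implies

$$\hat f_n(\theta_n)-\hat f_n(\theta_n')\le \ell+(\lambda-\ell)=\lambda,$$

which is the deleted requirement (b). So, as before, $z$ is sampled in every sufficiently late block in which $B_{kD}$ occurs.

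Thus every $z$ is almost surely sampled infinitely often. By Assumption 6, $\Sigma_n/C_n\to f$ on the finite set $\Theta$, and therefore $\theta_n^*\in\Theta^*$ for all large $n$. ∎

The time after which the estimates are accurate need not be a stopping time. This causes no difficulty, because we never condition on it: the probability bound involves only (a) and (c), and accuracy is used afterward on a fixed sample path. Neither proof uses the Markov property or the requirement $T_n\to0$.

### 4 AN EXAMPLE

This section is not needed for the proofs. It shows that the condition in Theorem 1 is the weakest possible among those depending only on $D$, $\ell$, and the cooling schedule. When $D=1$, condition (3) always holds, so we fix $D\ge2$ and $\ell>0$.

Let $\Theta=\{0,\dots,D\}$, with $f(i)=-i\ell$ for $i<D$ and $f(D)=\ell$, observed without noise. Let $Q_n=Q$, where $Q(i,i+1)=Q(i,0)=1/2$ for $i<D$ and $Q(D,0)=1$. The diameter is $D$, the largest drop along an edge is $\ell$, and $\Theta^*=\{D\}$.

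Put $a_n=e^{-\ell/T_n}$, and suppose that (3) fails for $\lambda=\ell$. Choose $m$ with $\sum_{n\ge m}a_n^{D-1}<1$. Start at $\theta_0=0$ and condition on the event, of probability $2^{-m}$, that the first $m$ candidates equal $0$. Let $\pi_n(i)$ be the conditional probability that $\theta_n=i$. A proposal to return to $0$ from $i<D$ is always accepted, so for $1\le i\le D-1$ and $n\ge m$,

$$\pi_{n+1}(i)\le\tfrac12a_n\pi_n(i-1)+\tfrac12\pi_n(i).$$

For $M\ge m$, set $s_i=\sum_{n=m}^Ma_n^{D-1-i}\pi_n(i)$. Since $a_{n+1}\le a_n$ and $\pi_m(i)=0$ for $i\ge1$, the last inequality gives $s_i\le\frac12s_{i-1}+\frac12s_i$. Thus $s_{D-1}\le\dots\le s_0$, and letting $M\to\infty$ yields

$$\sum_{n\ge m}\pi_n(D-1)\le\sum_{n\ge m}a_n^{D-1}<1.$$

With positive probability, then, the search never visits $D-1$. In that case the optimum $D$ is never sampled and never selected in Step 4. For this problem and starting point, Algorithm 1 therefore converges almost surely if and only if (3) holds with $\lambda=\ell$.

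Sharp conditions for reaching the optimum of an individual noise-free problem depend on more than $D$ and $\ell$; see Connors and Kumar (1989).

### 5 CONCLUSION

Both convergence theorems of Prudius and Andradóttir (2005a) follow from one estimate, which shows that the search infinitely often takes up to $D-1$ steps toward any given target and then samples it. Under the remaining assumptions of that paper, finite precision can be dropped. The constant $rL$ in the cooling condition can be replaced by $(D-1)\ell$ for Algorithm 1, and by $(D-1)\lambda$ with any $\lambda>\ell$ for Algorithm 2. We have not determined whether $\lambda=\ell$ also suffices for Algorithm 2 without finite precision; the original theorem does not require this case.
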